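\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Gap-Robust Error Estimates for the Augmented Subspace Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known convergence factor of the augmented subspace method for an eigenvalue $\lambda$ is at least $\lambda\eta_a^2(V_H)/\gamma$, where $\eta_a(V_H)$ is the Aubin--Nitsche constant of the coarse space and $\gamma$ is the relative spectral gap. We prove an estimate whose leading term is $\lambda\eta_a^2(V_H)$, with constant one and no gap. It holds for lowest and interior eigenvalues, for clusters, and for every initial guess. For coarse elements of degree $p$ and smooth eigenfunctions the factor is $O(\lambda H^2+(\lambda H^2)^p/\gamma)$, and both terms are necessary. On a $d$-dimensional cube, a coarse space of dimension $O(i+\log^d(1/\gamma))$ suffices for the $i$-th eigenpair, whereas the earlier estimate needs a dimension of order at least $i\gamma^{-d/2}$. For linear coarse elements we show that keeping the earlier iterates gives a gap-free factor, at the price of a constant that is paid once.
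\end{abstract}

\section{Introduction}
Eigenvalue problems from physics and engineering often become so large after discretization that only a few fine-mesh operations per eigenpair are affordable. The Lanczos, Jacobi--Davidson and LOBPCG methods \cite{Bai,Knyazev} treat them as matrix problems. The multilevel correction and augmented subspace methods \cite{LinXie,Xie,XuXieZhang} use the discretization itself. One step solves a linear boundary value problem in the fine space $V_h$ for each wanted eigenpair, adds the solutions to a coarse space $V_H$, and solves the small eigenvalue problem on the sum. Different eigenpairs, or batches of interior eigenpairs, can be computed separately \cite{PASE,XuXieZhang}.

Dang, Wang, Xie and Zhou \cite[Theorems 3.1 and 3.2]{DWXZ} proved that one step reduces the energy error of an eigenfunction with eigenvalue $\lambda$ by the factor
\begin{equation}\label{old}
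\lambda\sqrt{1+\frac{\mu_*\eta_a^2(V_H)}{\delta^2}}\,\Big(1+\frac{\mu_*}{\delta}\Big)\eta_a^2(V_H).
\end{equation}
Here $\mu_*=1/\lambda_{k+1}$ if the first $k$ eigenpairs are computed, and $\mu_*=1/\lambda_1$ if a single arbitrary eigenpair is computed. The number $\delta$ separates $1/\lambda$ from the reciprocals of the unwanted Ritz values, and it is assumed to behave like the true gap. Second order estimates have since been obtained for Crouzeix--Raviart and weak Galerkin elements \cite{CR,WG}, and an estimate of the form (\ref{old}) is still the one used in \cite{PASE}.

In terms of the relative gap $\gamma=\lambda\delta$, the factor (\ref{old}) is at least $\lambda\eta_a^2(V_H)/\gamma$. This is a serious restriction higher up in the spectrum, where the mean relative spacing near the $i$-th eigenvalue is of order $1/i$. Raising the degree of the coarse elements does not remove it, since $\eta_a(V_H)$ is of order $H$ at best for every fixed degree.

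This paper removes the gap from the leading term. For the same iteration, Theorem \ref{main} gives the factor
\begin{equation}\label{new}
q=\lambda\eta_a^2(V_H)+3\xi+5\beta^2,\qquad \beta=\lambda\eta_a^2(V_H)+\xi,
\end{equation}
provided that $\beta\le1/5$. The gap enters only through $\xi$, where it is weighed against the coarse approximation error of the neighbouring eigenfunctions. No assumption is made on the initial guess or on the Ritz values. For coarse elements of degree $p$ and smooth eigenfunctions, the change is
\[
\text{from}\quad \frac{\lambda H^2}{\gamma}\qquad\text{to}\qquad \lambda H^2+\frac{(\lambda H^2)^p}{\gamma}.
\]
Theorem \ref{local} determines the exact local rate and leads to matching lower bounds. In particular, the gap cannot be removed from the unchanged iteration when $p=1$. For that case, Theorem \ref{nested} shows that keeping the earlier iterates gives the factor $8\lambda\eta_a^2(V_H)$ with no additional fine-mesh solves.

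Several ideas come from elsewhere. Enrichment of a coarse space by the current iterate also appears in \cite{CMM} and in the exact interpolation scheme \cite{Frankova,Pultarova}. The local analysis in \cite{Frankova} already shows that a higher order of approximation permits a smaller coarse space for that scheme. Other recent two-level methods for interior eigenvalues are analysed in \cite{LiShu,LiangXu}; those estimates are independent of the gaps inside a cluster but depend on its separation from the rest of the spectrum. Our splitting of the resolvent, the condition $(\lambda H^2)^p\lesssim\gamma$, and the choice of a logarithmically growing degree are modelled on the finite element theory of the Helmholtz equation \cite{DuWu,GS,MS}. Sauter \cite{Sauter} uses related ideas for the discretization error of eigenvalue problems. The method with retained iterates is a generalized Davidson method \cite{Ovt} started from $V_H$. The product of gaps in its estimate resembles Saad's bound for the Lanczos method \cite{Saad}, and determinants were used for a similar purpose by Moret \cite{Moret}.

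Section 2 fixes the notation and proves estimates for Ritz pairs that are uniform over all spaces containing $V_H$. Section 3 contains the algorithms and the three main theorems. Section 4 applies them to second order elliptic problems, and Section 5 concludes.

\section{Finite element discretization and Ritz estimates}
Let $V\subset W$ be infinite-dimensional real Hilbert spaces with inner products $a(\cdot,\cdot)$ and $b(\cdot,\cdot)$, and let the embedding be compact. We consider the problem
\[
a(u_j,v)=\lambda_j b(u_j,v)\quad\forall v\in V,\qquad 0<\lambda_1\le\lambda_2\le\cdots .
\]
Define $T:W\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$. On $V$, the operator $T$ is compact, self-adjoint and positive, with eigenvalues $\mu_j=1/\lambda_j$ and an orthonormal eigenbasis $\{u_j\}$. Orthogonality and self-adjointness refer to $a(\cdot,\cdot)$ unless stated otherwise. For a closed subspace $S\subset V$, let $P_S$ be the orthogonal projection onto $S$ and put $Q_S=I-P_S$.

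Let $V_H\subset V_h\subset V$ be finite element spaces, with projections $P_H$, $Q_H$, $P_h$, and let $N_H=\dim V_H$. The limiting case $V_h=V$ is also allowed. The discrete problem is
\[
a(\bar u_j,v_h)=\bar\lambda_j b(\bar u_j,v_h)\quad\forall v_h\in V_h,\qquad \bar\lambda_1\le\bar\lambda_2\le\cdots,
\]
with orthonormal $\bar u_j$. The numbers $\bar\mu_j=1/\bar\lambda_j$ are the eigenvalues of $T_h=P_hT|_{V_h}$.

For a finite-dimensional space $S$ with $V_H\subset S\subset V_h$, the Ritz pairs $(\theta_j,w_j)$ consist of an orthonormal basis $\{w_j\}$ of $S$ and numbers $\theta_1\ge\theta_2\ge\cdots$ such that
\[
b(w_j,v)=\theta_j a(w_j,v)\quad\forall v\in S.
\]
Thus $1/\theta_j$ approximates $\bar\lambda_j$, and the min-max principle gives $\theta_j\le\bar\mu_j\le\mu_j$.

As in \cite{DWXZ}, put
\[
\eta=\eta_a(V_H)=\sup_{\|f\|_b=1}\|Q_HTf\|_a .
\]
By duality, $\eta$ is the best constant in the inequality
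\begin{equation}\label{dual}
\sum_j\mu_j\,a(x,u_j)^2=\|x\|_b^2\le\eta^2\|x\|_a^2\qquad\forall x\in V_H^\perp .
\end{equation}
In particular, $\eta^2\ge\mu_{N_H+1}$.

Throughout the paper we fix an index $i$ and a number $\delta$, and write
\[
\bar u=\bar u_i,\qquad \lambda=\bar\lambda_i,\qquad \mu=1/\lambda,\qquad 0<\delta\le\mu,\qquad \gamma=\lambda\delta .
\]
Note that $\lambda\eta^2<1$ implies $N_H\ge i$. With the weight $\omega(t)=\max\{|t-\mu|,\delta\}$, define
\begin{equation}\label{xi}
\xi=\lambda\sup_{x\in V_H^\perp,\ \|x\|_a=1}\ \sum_j\frac{\mu_j^2}{\omega(\mu_j)}\,a(x,u_j)^2,\qquad
\beta=\lambda\eta^2+\xi,\qquad \varepsilon=3\xi+5\beta^2 .
\end{equation}
These quantities involve only the continuous eigenfunctions. Since $\mu\le\omega(t)+t$, we have $t/\omega(t)\le\lambda t+\lambda t^2/\omega(t)$ for $t>0$. Hence
\begin{equation}\label{beta}
\sum_j\frac{\mu_j}{\omega(\mu_j)}\,a(x,u_j)^2\le\beta\|x\|_a^2\qquad\forall x\in V_H^\perp .
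\end{equation}
To estimate $\xi$, we use two measures of how well $V_H$ approximates smoother functions:
\[
\tilde\eta=\sup_{f\in V,\ \|f\|_a=1}\|Q_HTf\|_a,\qquad
\sigma(M)=\sup\big\{\|Q_Hv\|_a:\ v\in\spn\{u_j:\lambda_j\le M\},\ \|v\|_a=1\big\}.
\]

\begin{lemma}\label{lemxi}
The following bounds hold:
\begin{equation}\label{xibounds}
\xi\le\Big(1+\frac1\gamma\Big)\lambda\eta^2,\qquad
\xi\le\frac{\lambda^2\tilde\eta^2}{\gamma},\qquad
\xi\le2\lambda\eta^2+\frac{4\sigma^2(2\lambda)}{\gamma}.
\end{equation}
Moreover, $\eta^2\le\mu_1\sigma^2(M)+1/M$ for every $M\ge\lambda_1$.
\end{lemma}
\begin{proof}
Let $x\in V_H^\perp$ and $\|x\|_a=1$. The first bound follows from (\ref{dual}) and $t/\omega(t)\le1+\mu/\delta$. The second follows from $\omega\ge\delta$ and $\|Tx\|_a\le\|TQ_H\|=\|Q_HT\|=\tilde\eta$.

Since $a(x,v)=a(x,Q_Hv)$, we have $\sum_{\lambda_j\le M}a(x,u_j)^2\le\sigma^2(M)$. Together with the best-constant property in (\ref{dual}), this proves the last assertion. For the third bound, use $\lambda t^2/\omega(t)\le4/\gamma$ when $\mu/2<t<2\mu$, and $\lambda t^2/\omega(t)\le2\lambda t$ otherwise.
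\end{proof}

In the rest of this section, $S$ is any finite-dimensional space with $V_H\subset S\subset V_h$. We first locate its Ritz values.

\begin{lemma}\label{lemritz}
Assume $\beta<1$. If $j\le\dim S$ and $|\bar\mu_j-\mu|\ge\delta$, then $|\theta_j-\mu|\ge(1-\beta)\delta$. Furthermore, $\mu-\beta\delta\le\theta_i\le\mu$.
\end{lemma}
\begin{proof}
For $v=\sum_lv_lu_l$, the Cauchy--Schwarz inequality and (\ref{beta}) give
\[
\|Q_ST^{1/2}v\|_a^2\le\sup_{x\in V_H^\perp,\ \|x\|_a=1}a(T^{1/2}v,x)^2\le\beta\sum_l\omega(\mu_l)v_l^2 .
\]
Therefore
\[
a(T^{1/2}P_ST^{1/2}v,v)\ge\sum_lf(\mu_l)v_l^2,\qquad f(t)=t-\beta\omega(t).
\]
The function $f$ is increasing, because $\omega$ has Lipschitz constant one. The nonzero eigenvalues of $T^{1/2}P_ST^{1/2}$ are those of $P_STP_S$, namely the $\theta_j$. The min-max principle on $\spn\{u_1,\dots,u_j\}$ now yields
\[
f(\bar\mu_j)\le f(\mu_j)\le\theta_j\le\bar\mu_j .
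\]
The assertions follow from $f(\mu+\delta)=\mu+(1-\beta)\delta$ and $f(\mu)=\mu-\beta\delta$.
\end{proof}

Next we transfer the information in (\ref{xi}) from the exact eigenfunctions to the Ritz functions. A complex shift allows us to do this without comparing them one by one. We write $\iota=\sqrt{-1}$.

\begin{lemma}\label{lemres}
Assume $\beta<1$ and let $\zeta=\mu+\iota\delta$. For all $x,y\in V_H^\perp$,
\begin{equation}\label{res}
\Big|\sum_j\frac{b(x,w_j)\,b(y,w_j)}{\zeta-\theta_j}\Big|\le\mu\,\varepsilon_0\|x\|_a\|y\|_a,
\qquad \varepsilon_0=\xi+\frac{\sqrt2\,\beta^2}{1-\beta}.
\end{equation}
\end{lemma}
\begin{proof}
Complexify $V$ and let $R=(\zeta-T)^{-1}$. Since $|\zeta-t|\ge\omega(t)$, the Cauchy--Schwarz inequality, (\ref{xi}) and (\ref{beta}) show that
\begin{equation}\label{TR}
|a(TR\phi,\psi)|\le\beta\|\phi\|_a\|\psi\|_a,\qquad
|a(T^2R\phi,\psi)|\le\mu\xi\|\phi\|_a\|\psi\|_a
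\end{equation}
for all complex $\phi,\psi\in V_H^\perp$. Put
\[
v=\sum_j\frac{b(x,w_j)}{\zeta-\theta_j}\,w_j,\qquad \psi=Q_ST(v+x)\in V_H^\perp .
\]
The sum in (\ref{res}) equals $a(Tv,y)$. By construction, $(\zeta-T)v-Tx$ is orthogonal to $S$. Since $v\in S$, this vector equals $-\psi$. Consequently
\[
v=R(Tx-\psi),\qquad v+x=R(\zeta x-\psi).
\]
The second identity and (\ref{TR}) give
\[
\|\psi\|_a^2=a\big(TR(\zeta x-\psi),\psi\big)\le\beta\big(|\zeta|\,\|x\|_a+\|\psi\|_a\big)\|\psi\|_a .
\]
As $|\zeta|\le\sqrt2\mu$, we obtain $\|\psi\|_a\le\sqrt2\mu\beta(1-\beta)^{-1}\|x\|_a$. The first identity gives $a(Tv,y)=a(T^2Rx,y)-a(TR\psi,y)$, and (\ref{res}) follows from (\ref{TR}).
\end{proof}

\begin{theorem}\label{thmritz}
Assume $\beta\le1/5$ and let $J=\{j\le\dim S:\ |\mu-\theta_j|\ge(1-\beta)\delta\}$. For all $x,y\in V_H^\perp$,
\begin{align}
\Big|\sum_{j\in J}\frac{b(x,w_j)\,b(y,w_j)}{\mu-\theta_j}\Big|&\le\mu\,\varepsilon\|x\|_a\|y\|_a,\label{red1}\\
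\sum_{j\in J}\frac{b(x,w_j)^2}{(\mu-\theta_j)^2}&\le\frac{\varepsilon}{\gamma}\,\|x\|_a^2 .\label{red2}
\end{align}
\end{theorem}
\begin{proof}
Write $t_j=\mu-\theta_j$, $x_j=b(x,w_j)$ and $y_j=b(y,w_j)$. The real part of the sum in (\ref{res}), and its imaginary part with $y=x$, satisfy
\begin{equation}\label{reim}
\Big|\sum_j\frac{t_j\,x_jy_j}{t_j^2+\delta^2}\Big|\le\mu\varepsilon_0\|x\|_a\|y\|_a,\qquad
\sum_j\frac{\delta\,x_j^2}{t_j^2+\delta^2}\le\mu\varepsilon_0\|x\|_a^2 .
\end{equation}
Let $g_j=1/t_j$ for $j\in J$ and $g_j=0$ otherwise. We claim that
\[
\Big|g_j-\frac{t_j}{t_j^2+\delta^2}\Big|\le\frac54\,\frac{\delta}{t_j^2+\delta^2}\qquad\text{for all } j .
\]
For $j\in J$, the left side equals $\delta^2/(|t_j|(t_j^2+\delta^2))$, and $|t_j|\ge4\delta/5$. For $j\notin J$, we have $|t_j|<\delta$. This proves the claim. By (\ref{reim}) and the Cauchy--Schwarz inequality, the left side of (\ref{red1}) is at most $\frac94\mu\varepsilon_0\|x\|_a\|y\|_a$.

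For $j\in J$ we also have $t_j^{-2}\le\frac{41}{16}(t_j^2+\delta^2)^{-1}$. Hence the left side of (\ref{red2}) is at most $\frac{41}{16}\varepsilon_0\gamma^{-1}\|x\|_a^2$. Finally,
\[
\tfrac94\varepsilon_0\le\tfrac{41}{16}\varepsilon_0\le\tfrac{41}{16}\big(\xi+\tfrac{5\sqrt2}{4}\beta^2\big)\le\varepsilon .\qedhere
\]
\end{proof}

\section{The augmented subspace method and its error estimates}
Let $\Lambda$ be a finite set of wanted indices with $i\in\Lambda$.

\begin{algo}[Augmented subspace method for the index set $\Lambda$]\label{alg1}
\
\begin{enumerate}
\item Choose arbitrary $\hat u_j^{(1)}\in V_h$ for $j\in\Lambda$. Set $S_1=V_H+\spn\{\hat u_j^{(1)}\}$ and $\ell=1$.
\item Compute the Ritz pairs $(\theta_j^{(\ell)},w_j^{(\ell)})$ of $S_\ell$ with $j\in\Lambda$. Indices larger than $\dim S_\ell$ are skipped.
\item For these $j$, find $\hat u_j^{(\ell+1)}\in V_h$ such that
\[
a(\hat u_j^{(\ell+1)},v_h)=\big(\theta_j^{(\ell)}\big)^{-1}b(w_j^{(\ell)},v_h)\qquad\forall v_h\in V_h .
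\]
\item Set $S_{\ell+1}=V_H+\spn\{\hat u_j^{(\ell+1)}\}$, increase $\ell$ by one, and return to Step 2.
\end{enumerate}
\end{algo}

For $\Lambda=\{1,\dots,k\}$ this is Algorithm 1 of \cite{DWXZ}. The case $\Lambda=\{i\}$ corresponds to Algorithm 2 there; see Remark \ref{remsel}. Write $P_\ell=P_{S_\ell}$ and $Q_\ell=I-P_\ell$, and let $E_\ell$ be the orthogonal projection onto the span of the Ritz functions computed in Step 2. Put
\[
e_\ell=\bar u-P_\ell\bar u .
\]

\begin{theorem}\label{main}
Assume that $|\bar\mu_j-\mu|\ge\delta$ for all $j\notin\Lambda$, and that $\beta\le1/5$. Let
\[
q=\lambda\eta^2+3\xi+5\beta^2,\qquad\text{so that}\quad q\le4\beta\le\tfrac45 .
\]
Then, for every initial guess and every $\ell\ge1$, Algorithm \ref{alg1} satisfies
\begin{gather}
\|e_{\ell+1}\|_a\le q\,\|e_\ell\|_a,\label{contr}\\
\|e_\ell\|_a\le\|\bar u-E_\ell\bar u\|_a\le\sqrt{1+\varepsilon/\gamma}\ \|e_\ell\|_a .\label{quasi}
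\end{gather}
Consequently,
\begin{equation}\label{mainest}
\|\bar u-E_{\ell+1}\bar u\|_a\le\sqrt{1+\varepsilon/\gamma}\ \,q^{\ell}\,\|\bar u-E_1\bar u\|_a .
\end{equation}
\end{theorem}
\begin{proof}
The inequality $q\le4\beta$ follows from $q\le3\beta+5\beta^2$. Let $(\theta_j,w_j)$ denote all the Ritz pairs of $S_\ell$, and let $J$ be the set from Theorem \ref{thmritz}. By Lemma \ref{lemritz}, every index $j\le\dim S_\ell$ outside $J$ belongs to $\Lambda$.

From $\mu a(\bar u,w_j)=b(\bar u,w_j)$ and $b(P_\ell\bar u,w_j)=\theta_ja(\bar u,w_j)$ we get the identity of Strang and Fix \cite[Lemma 6.4]{SF},
\[
(\mu-\theta_j)\,a(\bar u,w_j)=b(e_\ell,w_j).
\]
Therefore
\begin{equation}\label{decomp}
\bar u=w+e_\ell+\sum_{j\in J}\frac{b(e_\ell,w_j)}{\mu-\theta_j}\,w_j,\qquad
w=\sum_{j\notin J}a(\bar u,w_j)w_j .
\end{equation}
The function $w$ lies in the range of $E_\ell$, which is contained in $S_\ell$. Hence
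\[
\|e_\ell\|_a\le\|\bar u-E_\ell\bar u\|_a\le\|\bar u-w\|_a,
\]
and (\ref{quasi}) follows from (\ref{decomp}), orthogonality and (\ref{red2}).

Steps 3 and 4 show that $T_hw\in S_{\ell+1}$. Since $e_{\ell+1}\in V_h$ is orthogonal to $S_{\ell+1}$, we have $b(w,e_{\ell+1})=a(T_hw,e_{\ell+1})=0$. Also,
\[
b(\bar u,e_{\ell+1})=\mu\,a(\bar u,e_{\ell+1})=\mu\|e_{\ell+1}\|_a^2 .
\]
Testing (\ref{decomp}) with $e_{\ell+1}$ in the inner product $b(\cdot,\cdot)$ thus gives
\begin{equation}\label{ident}
\mu\|e_{\ell+1}\|_a^2=b(e_\ell,e_{\ell+1})+\sum_{j\in J}\frac{b(e_\ell,w_j)\,b(e_{\ell+1},w_j)}{\mu-\theta_j}.
\end{equation}
Both errors belong to $V_H^\perp$. By (\ref{dual}) and (\ref{red1}), the right side is at most $(\eta^2+\mu\varepsilon)\|e_\ell\|_a\|e_{\ell+1}\|_a$. This proves (\ref{contr}), and (\ref{mainest}) follows from (\ref{contr}) and (\ref{quasi}).
\end{proof}

\begin{remark}
The identity (\ref{ident}) refines the computation in the proof of \cite[Theorem 3.1]{DWXZ}, and it also yields the estimate obtained there. Indeed, it remains true for any $\beta$ if $J$ is replaced by the set of indices outside $\Lambda$, provided that $\theta_j\ne\mu$ for those indices. Bessel's inequality for the $b$-orthonormal functions $w_j/\sqrt{\theta_j}$ then gives
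\[
\|e_{\ell+1}\|_a\le\lambda\eta^2\Big(1+\max_{j\notin\Lambda}\frac{\theta_j}{|\mu-\theta_j|}\Big)\|e_\ell\|_a .
\]
This factor is at most (\ref{old}) without the square root. The gain in Theorem \ref{main} comes from (\ref{red1}), which uses the small overlap of the errors with the Ritz functions near $\mu$.
\end{remark}

\begin{remark}\label{remsel}
For a single eigenpair, \cite{DWXZ} selects a Ritz function by its largest component and assumes that the selected pair is the one closest to the exact pair. If $\Lambda=\{i\}$, Lemma \ref{lemritz} shows that the Ritz value closest to $\mu$ is $\theta_i^{(\ell)}$. Theorem \ref{main} therefore concerns the iteration analysed there, and the separation of the Ritz values is now a conclusion. The lemma also shows that $\theta_i^{(\ell)}$ is the Ritz value closest to the $i$-th Ritz value of $V_H$, so one fixed shift identifies it in every step.
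\end{remark}

We next compute the exact local rate for one eigenpair. Put
\[
S_*=V_H+\spn\{\bar u\},\qquad Y=V_h\cap S_*^\perp,\qquad \eta_*=\sup_{0\ne y\in Y}\frac{\|y\|_b}{\|y\|_a}\le\eta .
\]
Thus $\eta_*$ is the Aubin--Nitsche constant of $S_*$ relative to $V_h$.

\begin{theorem}\label{local}
Let the assumptions of Theorem \ref{main} hold with $\Lambda=\{i\}$. Suppose that $\bar u\notin V_H$ and $\dim V_h\ge i+N_H+1$. Then there is a number $\rho\le q$ such that
\begin{equation}\label{limsup}
\limsup_{\hat u_i^{(1)}\to\bar u,\ e_1\ne0}\ \frac{\|e_{\ell+1}\|_a}{\|e_1\|_a}=\rho^{\ell}\qquad\text{for every }\ell\ge1 .
\end{equation}
It satisfies
\begin{gather}
|\rho-\lambda\eta_*^2|\le\varepsilon,\label{rho1}\\
\frac{\rho}{1-\rho}\ge\sum_{j\ne i}\frac{\bar\mu_j}{\mu-\bar\mu_j}\,a(y,\bar u_j)^2\qquad\forall y\in Y,\ \|y\|_a=1,\label{rho2}\\
\rho\ge\lambda/\bar\lambda_{i+N_H+1}.\label{rho3}
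\end{gather}
\end{theorem}
\begin{proof}
For a space $S$ as in Section 2, Lemma \ref{lemritz} shows that $J$ consists of all indices $j\ne i$. Define on $V_h$ the operator
\[
B_Sy=Q_Sy+\sum_{j\ne i}\frac{b(Q_Sy,w_j)}{\mu-\theta_j}\,w_j .
\]
Applying $\lambda Q_{\ell+1}T_h$ to (\ref{decomp}) gives
\[
e_{\ell+1}=L_\ell e_\ell,\qquad L_\ell=\lambda Q_{\ell+1}T_hB_{S_\ell}.
\]
Let $\hat u_i^{(1)}\to\bar u$. Then $e_\ell\to0$ by (\ref{contr}). Since $\dim S_\ell\le N_H+1$ and $\bar u\notin V_H$, eventually $S_\ell=V_H+\spn\{\bar u-e_\ell\}$. Hence $P_\ell\to P_{S_*}$ in norm. The Ritz values with $j\ne i$ stay separated from $\theta_i$ and from $\mu$, so $B_{S_\ell}\to B_{S_*}$. Thus, in operator norm,
\[
L_\ell\to L=\lambda Q_{S_*}T_hB_{S_*}.
\]

From now on, $(\theta_j,w_j)$ are the Ritz pairs of $S_*$. By Lemma \ref{lemritz}, the pair $(\mu,\bar u)$ is the $i$-th one. The operator $L$ vanishes on $S_*$ and maps into $Y$. For $y,z\in Y$,
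\begin{equation}\label{Lform}
a(Ly,z)=\lambda b(y,z)+\lambda\sum_{j\ne i}\frac{b(y,w_j)\,b(z,w_j)}{\mu-\theta_j}.
\end{equation}
So $L$ is compact and self-adjoint. Put $\rho=\|L\|$. The upper limit in (\ref{limsup}) is at most $\rho^\ell$. Let $y\in Y$ be an eigenvector of $L$ whose eigenvalue has modulus $\rho$. For $\hat u_i^{(1)}=\bar u-ty$ we have $e_1=tQ_1y=t(y+o(1))$ as $t\to0$, so the value $\rho^\ell$ is attained in the limit. The estimate (\ref{rho1}), and with it $\rho\le q$, follows from (\ref{Lform}) and (\ref{red1}).

Let $G$ be the inverse of $\mu-T_h$ on the orthogonal complement of $\bar u$ in $V_h$, and put $K=Q_{S_*}T_hG|_Y$. The right side of (\ref{rho2}) is $a(Ky,y)$. For $y\in Y$, the function $v=B_{S_*}y$ is orthogonal to $\bar u$. Testing with each $w_j$ shows that $(\mu-T_h)v$ is orthogonal to $S_*$. Therefore
\[
(\mu-T_h)v=\mu(y-Ly),\qquad v=\mu G(I-L)y,\qquad Ly=K(I-L)y .
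\]
It follows that $K=L(I-L)^{-1}\le\rho/(1-\rho)$ on $Y$, which is (\ref{rho2}).

Finally, let $m=i+N_H+1$. The space $\spn\{\bar u_{i+1},\dots,\bar u_m\}$ contains a unit vector $y$ orthogonal to $V_H$, and this vector lies in $Y$. Then (\ref{rho2}) gives $\rho/(1-\rho)\ge\bar\mu_m/(\mu-\bar\mu_m)$, which is (\ref{rho3}).
\end{proof}

By (\ref{rho2}), a neighbouring eigenfunction that is poorly approximated by $V_H$ can slow down every step of Algorithm \ref{alg1}. The next variant avoids this. It still solves one linear problem per step, but the Ritz space grows by one vector each time.

\begin{algo}[Augmented subspace method with retained iterates]\label{alg2}
Perform Algorithm \ref{alg1} with $\Lambda=\{i\}$, but in Step 4 set $S_{\ell+1}=S_\ell+\spn\{\hat u_i^{(\ell+1)}\}$.
\end{algo}

\begin{theorem}\label{nested}
Assume that $|\bar\mu_j-\mu|\ge\delta$ for all $j\ne i$, that $\lambda\eta^2\le1/8$, and that $\theta_i^{(1)}\ge\mu-\delta/2$. Let $\mathcal N=\{j\ne i:\ |\bar\mu_j-\mu|<\mu/2\}$. Then Algorithm \ref{alg2} satisfies
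\begin{equation}\label{nestest}
\|e_{\ell+1}\|_a\le C_*\,\big(8\lambda\eta^2\big)^{\ell}\,\|e_1\|_a,\qquad
C_*=\prod_{j\in\mathcal N}\frac{\mu}{|\bar\mu_j-\mu|}.
\end{equation}
If $\beta\le1/5$, the condition on $\theta_i^{(1)}$ holds for every initial guess, and (\ref{quasi}) is valid as well.
\end{theorem}
\begin{proof}
Put $\omega_j=|\bar\mu_j-\mu|$ and $s=4\lambda\eta^2\le1/2$. For $z=\sum_jz_j\bar u_j\in V_h$, we have $\|Q_Hz\|_a^2=a(z,Q_Hz)$. The Cauchy--Schwarz inequality and (\ref{dual}) therefore give
\begin{equation}\label{Qz}
\|Q_Hz\|_a^2\le\eta^2\sum_jz_j^2/\bar\mu_j .
\end{equation}
On the space $F=\spn\{\bar u_j:\ j\in\mathcal N\cup\{i\}\}$, define the quadratic forms
\[
\Gamma_\ell(v)=\|Q_\ell v\|_a^2+\sum_{j\in\mathcal N}\alpha_j\,a(v,\bar u_j)^2,\qquad
\alpha_j=\frac{4\lambda^2\eta^2\omega_j^2}{\bar\mu_j}.
\]
Determinants are taken in the basis $\{\bar u_j\}$. The spaces $S_\ell$ are nested, so $\Gamma_{\ell+1}\le\Gamma_\ell$. We show that
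\begin{equation}\label{det}
\det\Gamma_{\ell+1}\le(2s)^2\det\Gamma_\ell .
\end{equation}
If $e_\ell=0$, both determinants vanish. We may therefore assume $e_\ell\ne0$, and then $\Gamma_\ell$ is positive definite.

Let $(\theta,w)$ be the $i$-th Ritz pair of $S_\ell$. By nestedness, $\mu-\delta/2\le\theta\le\mu$, and so $|\bar\mu_j-\theta|\ge\omega_j/2$ for $j\ne i$. The residual
\[
r=T_hw-\theta w=Q_\ell T_hw
\]
is nonzero, since otherwise $w=\pm\bar u$ and $e_\ell=0$. Write $r_j=a(r,\bar u_j)$ and $c_j=a(T_hw,\bar u_j)$. For $j\ne i$,
\[
|c_j|=\frac{\bar\mu_j|r_j|}{|\bar\mu_j-\theta|}\le\frac{2\bar\mu_j|r_j|}{\omega_j}.
\]
Split $T_hw=v+z$ with $v\in F$ and $z\perp F$. The eigenfunctions that occur in $z$ have $\omega_j\ge\mu/2$. By (\ref{Qz}), the choice of $\alpha_j$, and (\ref{dual}) applied to $r\in V_H^\perp$,
\[
\|Q_Hz\|_a^2+\sum_{j\in\mathcal N}\alpha_jc_j^2\le16\lambda^2\eta^2\sum_{j\ne i}\bar\mu_jr_j^2\le s^2\|r\|_a^2 .
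\]
Since $T_hw\in S_{\ell+1}$, we have $Q_{\ell+1}v=-Q_{\ell+1}z$. We also have $Q_\ell v=r-Q_\ell z$. Hence
\[
\Gamma_{\ell+1}(v)\le s^2\|r\|_a^2,\qquad \Gamma_\ell(v)\ge(1-s)^2\|r\|_a^2\ge\tfrac14\|r\|_a^2 .
\]
All eigenvalues of $\Gamma_{\ell+1}$ relative to $\Gamma_\ell$ lie in $[0,1]$, and the smallest is at most $(2s)^2$. This proves (\ref{det}).

The matrix of $\Gamma_{\ell+1}$ is the sum of a Gram matrix and a nonnegative diagonal matrix. Expand its determinant in principal minors of the Gram matrix. All terms are nonnegative, and keeping only the minor with index $i$ gives
\[
\det\Gamma_{\ell+1}\ge\|e_{\ell+1}\|_a^2\prod_{j\in\mathcal N}\alpha_j .
\]
On the other hand, Hadamard's inequality, (\ref{Qz}) and $\lambda\omega_j<1/2$ for $j\in\mathcal N$ give
\[
\det\Gamma_1\le\|e_1\|_a^2\prod_{j\in\mathcal N}\alpha_j\Big(1+\frac1{4\lambda^2\omega_j^2}\Big)\le C_*^2\|e_1\|_a^2\prod_{j\in\mathcal N}\alpha_j .
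\]
Combining these bounds with (\ref{det}) proves (\ref{nestest}). The last assertion follows from Lemma \ref{lemritz} and from the proof of (\ref{quasi}), which uses only $V_H\subset S_\ell\subset V_h$.
\end{proof}

\section{Application to second order elliptic eigenvalue problems}
Let $\Omega\subset\mathbb R^d$, $d\le3$, be a convex polytope. Take $V=H_0^1(\Omega)$, $W=L^2(\Omega)$ and
\[
a(u,v)=\int_\Omega\nabla u\cdot\mathcal A\nabla v,\qquad b(u,v)=\int_\Omega\varrho\,uv .
\]
Here $\mathcal A$ is symmetric, Lipschitz and uniformly positive definite, and $\varrho$ is bounded and uniformly positive. Then $T:L^2(\Omega)\to H^2(\Omega)$ is bounded \cite{Grisvard}. In this section $|\bar\mu_j-\mu|\ge\delta$ for all $j\notin\Lambda$, and the constants do not depend on $V_h$.

\subsection{Coarse elements of fixed degree}
Let $V_H$ be the Lagrange space of degree $p$ on a quasi-uniform, shape-regular simplicial mesh of size $H$, and let $I_H$ be the nodal interpolation operator. The standard interpolation estimates \cite{BS} give $\eta\le CH$.

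\begin{corollary}\label{corconvex}
Let $p\ge2$, and let $H\to0$ with $\lambda$ bounded above and $\gamma$ bounded below. Then Theorem \ref{main} applies for small $H$, with
\[
q=\lambda\eta_a^2(V_H)+o(H^2).
\]
Suppose in addition that $\Lambda=\{i\}$, that $\bar u\notin V_H$, and that $V_h$ contains the Lagrange space of degree $p$ on a uniform refinement of the coarse mesh. Then the exact local rate satisfies $\rho/(\lambda\eta_*^2)\to1$.
\end{corollary}
\begin{proof}
The unit ball of $V$ is relatively compact in $L^2(\Omega)$, so its image under $T$ is relatively compact in $H^2(\Omega)$. The operators $H^{-1}(I-I_H):H^2(\Omega)\to H^1(\Omega)$ are uniformly bounded. Since $p\ge2$, they tend to zero on the dense subspace $H^3(\Omega)$, and hence uniformly on compact sets. As $I_H$ preserves the boundary condition, $\tilde\eta=o(H)$. The second bound in (\ref{xibounds}) gives $\xi=o(H^2)$. Thus $\beta=O(H^2)$ and $\varepsilon=o(H^2)$.

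The space $Y$ has codimension $N_H+1$ in $V_h$, so $\eta_*^2\ge\bar\mu_{N_H+2}$. For small $H$, the refined space has dimension at least $i+N_H+1$, and the inverse inequality on it gives $\bar\mu_{N_H+2}\ge cH^2$. The claim now follows from (\ref{rho1}).
\end{proof}

To make the dependence on $\lambda$ and $\gamma$ explicit, assume that for every $M\ge\lambda_1$,
\begin{equation}\label{reg}
\|v\|_{H^{p+1}(\Omega)}\le CM^{p/2}\|v\|_a\qquad\forall v\in\spn\{u_j:\lambda_j\le M\}.
\end{equation}
For the Laplacian on an interval, a rectangle or a box, this holds for every $p$ by Parseval's identity.

\begin{corollary}\label{corp}
Assume (\ref{reg}) and put
\[
\tau=\lambda H^2+\frac{(\lambda H^2)^p}{\gamma}.
\]
There are constants $c,C>0$, independent of $H$, $i$, $\Lambda$ and $\gamma$, such that Theorem \ref{main} applies with $q\le C\tau$ whenever $\tau\le c$.
\end{corollary}
\begin{proof}
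Interpolation and (\ref{reg}) give $\sigma^2(2\lambda)\le C(\lambda H^2)^p$. The third bound in (\ref{xibounds}) then gives $\beta\le C\tau$.
\end{proof}

Convergence is thus guaranteed when $\lambda H^2\lesssim\gamma^{1/p}$, whereas (\ref{old}) requires $\lambda H^2\lesssim\gamma$. The same proof works on smooth domains with smooth coefficients, where (\ref{reg}) follows from elliptic regularity, for any conforming coarse space with the usual approximation order. The following example shows that the corollary is sharp in $H$, $\lambda$ and $\gamma$ simultaneously.

\begin{proposition}\label{propsharp}
Consider $-u''=\lambda u$ on $(0,\pi)$ with $V_h=V$, $\Lambda=\{i\}$ and $\delta=\mu_i-\mu_{i+1}$. Let $V_H$ have degree $p\ge1$ on the uniform mesh of size $H=\pi/n$. There are constants $c,c',C>0$, depending only on $p$, such that $\tau\le c$ implies
\[
c'\tau\le\rho\le q\le C\tau .
\]
\end{proposition}
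\begin{proof}
Here $\lambda=i^2$ and $\gamma=(2i+1)/(i+1)^2$, so $\tau$ is comparable to $(iH)^2+i(iH)^{2p}$. The upper bound is Corollary \ref{corp}. We may assume $(i+1)H\le1$. Since $N_H=np-1$, the estimate (\ref{rho3}) gives
\[
\rho\ge\frac{i^2}{(i+np)^2}\ge\frac{(iH)^2}{(1+\pi p)^2}.
\]

For the second term, let $j=i+1$, so that $j<n$. Let $\Pi$ be the cellwise $L^2$ projection onto polynomials of degree $p-1$. It preserves mean values, and therefore
\[
(Q_Hu_j)'(t)=\sqrt{2/\pi}\,(I-\Pi)\cos jt .
\]
Extend the mesh periodically to $(0,2\pi)$. Since $\Pi$ commutes with translation by $H$, we have $(I-\Pi)\mathrm e^{\iota jt}=\mathrm e^{\iota jt}\phi(t)$ with an $H$-periodic function $\phi$. So $(Q_Hu_j)'$ contains only the frequencies $\pm j+2n\mathbb Z$, and
\[
a(Q_Hu_j,u_m)=0\qquad\text{for } m<j .
\]
The sets $j+2n\mathbb Z$ and $-j+2n\mathbb Z$ are disjoint, so $\|Q_Hu_j\|_a^2$ is the mean value of $|\phi|^2$. Thus $\|Q_Hu_j\|_a=D(jH)$, where $D(s)$ is the $L^2(0,1)$ distance of $t\mapsto\mathrm e^{\iota st}$ from the polynomials of degree $p-1$. The function $s^{-p}D(s)$ is continuous and positive on $(0,1]$, and by Taylor's formula it has a positive limit at $s=0$. Hence $D(jH)\ge c_p(iH)^p$ with $c_p>0$.

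The unit vector $y=Q_Hu_j/\|Q_Hu_j\|_a$ lies in $Y$, and for this vector all terms in (\ref{rho2}) are nonnegative. Keeping the term with index $i+1$ and using $\rho\le4/5$, we find
\[
5\rho\ge\frac{i^2}{2i+1}\,\|Q_Hu_j\|_a^2\ge\frac{c_p^2}{3}\,i(iH)^{2p}.\qedhere
\]
\end{proof}

For $p=1$, the proposition shows that the order $\lambda H^2/\gamma$ cannot be improved for Algorithm \ref{alg1}. With the same linear coarse space, Theorem \ref{nested} gives Algorithm \ref{alg2} the factor $C\lambda H^2$, where $C$ is independent of $\lambda$ and of the gap.

\subsection{Coarse spaces of optimal dimension}
Consider the Laplacian on $\Omega=(0,\pi)^d$. Let $V_H\subset V_h$ be the space of continuous tensor product elements of degree $p$ on the uniform mesh of $n^d$ cubes with side $H=\pi/n$.

\begin{corollary}\label{corhp}
Let $A\ge20$, and suppose that
\[
p\ge\log_2(343A\lambda/\gamma),\qquad np\ge\pi\sqrt{A\lambda}.
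\]
Then Theorem \ref{main} applies with $q\le16/A$. For the smallest such $p$, and then the smallest such $n$,
\[
N_H\le C\big(\sqrt{A\lambda}+\log(1/\gamma)\big)^d
\]
with an absolute constant $C$.
\end{corollary}
\begin{proof}
Let $\pi_H$ be the one-dimensional Ritz projection onto the elements of degree $p$. The Legendre expansion estimates of \cite[Section 3.3]{Schwab} state that, in $L^2(0,\pi)$,
\[
\|(z-\pi_Hz)'\|\le\frac{(H/2)^p}{\sqrt{(2p)!}}\,\|z^{(p+1)}\|,\qquad
\|z-\pi_Hz\|\le\frac{H}{2\sqrt{p(p+1)}}\,\|(z-\pi_Hz)'\| .
\]
Put $M=A\lambda$, $Z=\spn\{\sin jt:\ j^2\le M\}$ and $\kappa=(\mathrm e/4)^p$. Since $H\sqrt M\le p$ and $(2p)!\ge(2p/\mathrm e)^{2p}$, every $z\in Z$ satisfies
\[
\|(z-\pi_Hz)'\|\le\kappa\|z'\|,\qquad \|z-\pi_Hz\|\le\kappa\|z\| .
\]
All eigenfunctions with $\lambda_j\le M$ lie in $Z^{\otimes d}$. Expand $\pi_H^{\otimes d}=(I-(I-\pi_H))^{\otimes d}$, and use that the norm of a tensor product of operators is the product of their norms. For $v\in Z^{\otimes d}$ and each coordinate direction $m$, this gives
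\[
\|\partial_m(v-\pi_H^{\otimes d}v)\|\le\big((1+\kappa)^d-1\big)\|\partial_mv\|\le7\kappa\|\partial_mv\| .
\]
Thus $\sigma^2(M)\le49\kappa^2\le49\cdot2^{-p}$. By Lemma \ref{lemxi} and $\mu_1\le1\le\lambda$,
\[
\beta\le3\lambda\eta^2+\frac{4\sigma^2(M)}{\gamma}\le\frac3A+\frac{7\lambda}{\gamma}\,\sigma^2(M)\le\frac4A\le\frac15 .
\]
Hence $q\le4\beta\le16/A$. Finally, for the smallest admissible $n$ we have $N_H=(np-1)^d\le(\pi\sqrt{A\lambda}+p)^d$, and the smallest admissible $p$ is at most $C(\sqrt{A\lambda}+\log(1/\gamma))$.
\end{proof}

Suppose that $V_h$ resolves the eigenvalue, so that $\lambda$ is comparable to $i^{2/d}$. Taking $A=32$ gives $q\le1/2$ with
\[
N_H=O\big(i+\log^d(1/\gamma)\big).
\]
The order in $i$ is optimal, since $V_H+\spn\{\hat u_i\}$ has an $i$-th Ritz pair only if $N_H\ge i-1$. In contrast, $\eta^2\ge\mu_{N_H+1}$ shows that the factor (\ref{old}) can be less than one only if $N_H+1\gtrsim i\gamma^{-d/2}$, whatever the coarse space. At the mean spacing $\gamma\approx1/i$, the coarse dimension needed for a convergence guarantee drops from $i^{1+d/2}$ to $i$.

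\section{Concluding remarks}
For lowest and interior eigenpairs alike, the convergence factor of the augmented subspace method is $\lambda\eta_a^2(V_H)$ plus a remainder, and the spectral gap affects only the remainder. For coarse elements of degree at least two on convex domains, the remainder is of higher order in $H$. For linear coarse elements it is not, but keeping the earlier iterates moves the gap from the rate into a constant. As in \cite{DWXZ}, the analysis assumes $V_H\subset V_h$ and exact linear solves. Theorems \ref{local} and \ref{nested} are proved for simple eigenvalues only, and the numerical constants have not been optimized.

\end{document}
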